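\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{geometry}
\usepackage{algorithm}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{observation}{Observation}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}

\newcommand{\Q}{\mathcal{Q}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\OPT}{\mathit{OPT}}
\newcommand{\ALG}{\mathit{ALG}}
\newcommand{\SRPT}{\mathrm{SRPT}}
\newcommand{\unc}{\mathrm{unc}}

\begin{document}

\title{Tight competitive ratios for online joint replenishment with preemptive single machine scheduling and total flow time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study joint replenishment combined with scheduling on a single machine. Each job requires a set of resources, and it can be processed only when each of them has been replenished since its release date. The cost of a replenishment is a positive, monotone and subadditive function of the set of resources ordered, for instance a joint cost plus a cost for each resource. The objective is the replenishment cost plus the total flow time. The jobs become known, with their processing times, at their release dates, and they may be preempted. For this objective a competitive algorithm was known only for one resource and unit processing times.

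We determine the best competitive ratio for every such cost function, up to an absolute constant factor. It is $\Theta(\rho^{1/3})$, where $\rho$ is the cost of ordering all the resources divided by the cost of the cheapest order. In particular, it is constant for one resource and arbitrary processing times. If the processing times are known to differ by a factor of at most $P$, the ratio is $\Theta(\min\{\rho^{1/3},(\rho\log 2P)^{1/4}\})$. For equal processing times this is $\Theta(\rho^{1/4})$, and preemption is not needed. The algorithms are deterministic and use no extra machine speed, while the lower bounds hold for randomized algorithms as well.
\end{abstract}

\section{Introduction}

In the joint replenishment problem (JRP), demands for several item types arrive over time, and money can be saved by letting some of them wait for a common order. \citet{GKTB} added a machine to this model: each demand is a job, which must be processed after its items, called resources, have been ordered. The machine changes the price of waiting. In the JRP, a postponed order delays only the demands that wait for it. With a machine, it may also create idle time, and the resulting backlog delays later jobs for as long as the machine stays fully loaded.

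The online algorithms of \citet{GKTB} and \citet{GKT} assume one resource and unit processing times. The second paper, which deals with the maximum flow time, closes by asking what happens for arbitrary processing times and for several resources. We answer both questions for the \emph{total} flow time criterion of the first paper. This is the criterion under which the model extends the classical online JRP with linear delay costs. We allow preemption, because otherwise the ratio is unbounded for arbitrary processing times even if replenishments are free \citep{EvS}.

The answer depends on the replenishment costs through one number, the ratio $\rho$ between the most expensive and the cheapest order. The best competitive ratio is $\Theta(\rho^{1/3})$ in general, and $\Theta(\rho^{1/4})$ for equal processing times. We also find the transition between these two values. Thus arbitrary processing times alone cost only a constant factor, whereas with two resources there is no bound independent of the costs. The second fact is caused by the combination of the two problems, since the JRP admits a 3-competitive algorithm, and the scheduling problem can be solved optimally online.

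The main tool is an inequality about the Shortest Remaining Processing Time (SRPT) rule, which bounds the growth of the total flow time when the jobs reach the machine late and in batches (Theorem~\ref{thm:stab}). It does not refer to resources, and it reduces our task to the design of a suitable replenishment policy.

{\it Notation.\/}
In the three-field notation of \citet{Graham}, as extended by \citet{GKTB}, our problem is $1|jrp,r_j,pmtn|\sum F_j+c_\Q$. Here $jrp$ stands for the joint replenishment of the resources, $pmtn$ for preemption, $F_j$ for the flow time of job $j$, and $c_\Q$ for the replenishment cost. For a set $A$ of jobs, $p(A)$ and $p_{\max}(A)$ are its total and its largest processing time. Logarithms have base 2 unless indicated otherwise. All the constants hidden in $O$, $\Omega$ and $\Theta$ are absolute. They are large, and we have not tried to optimize them.

{\it Related work.\/}
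Without the machine and with one item type, we get the TCP acknowledgment problem, for which \citet{Dooly} gave a 2-competitive algorithm. For the online JRP with linear delay costs, \citet{Buchbinder} gave a 3-competitive algorithm, and \citet{Bienkowski} proved a deterministic lower bound of 2.754. \citet{AT} obtained polylogarithmic ratios for a wide class of network design problems with delay. \citet{AB} studied acknowledgment with the maximum delay in place of the total delay.

With the machine, one resource and unit processing times, \citet{GKTB} gave a 2-competitive algorithm and a deterministic lower bound of $3/2$ for the total flow time. \citet{GKT} gave a 2-competitive algorithm for the maximum flow time when, in addition, the release dates are distinct. We know of no earlier competitive analysis of the total flow time in this model with several resources or with unequal processing times.

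Two neighbouring models behave differently. If the batching cost is paid for deliveries \emph{after} processing \citep{AX}, polylogarithmic ratios are possible \citep{AEJV}. \citet{LRL} pay before processing, as we do, but their processor runs all the jobs of a batch in parallel. They show that a ratio $\alpha$ without the processor gives the ratio $\max\{\alpha,1+P\}$ with it, where $P$ is the ratio of the largest to the smallest processing time. Our lower bound excludes such a transfer for an ordinary machine, even if $P=1$.

We borrow several techniques. Levels with geometrically growing budgets and prize-collecting subproblems appear in the framework of \citet{AT}. Counting jobs by integrating their work against $dx/x^2$ comes from queueing theory, see \citet{Scully}. Preserving a backlog by a long stream of jobs is a standard device in lower bounds for flow time, see, e.g., \citet{KTW}.

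{\it Organization of the paper.\/}
Section~\ref{sec:form} defines the problem and states the main result. Section~\ref{sec:delay} proves the inequality for SRPT. Sections~\ref{sec:general} and~\ref{sec:spread} contain the algorithms, and Section~\ref{sec:lb} the matching lower bounds. Open questions are collected in Section~\ref{sec:concl}.

\section{Problem formulation and overview of main results}\label{sec:form}

We have one machine, a set $\R=\{1,\ldots,s\}$ of resources, and a finite set $\J$ of jobs. Job $j$ has a release date $r_j\geq0$, a processing time $p_j>0$, and a nonempty set $R(j)\subseteq\R$ of required resources. It is \emph{ready} at time $t$ if each resource in $R(j)$ has been replenished in $[r_j,t]$. Only ready jobs can be processed, one at a time. A job may be interrupted and resumed at no cost, and without a new replenishment.

Replenishing a set $Z\subseteq\R$ takes no time and costs $K(Z)$. A \emph{cost function} $K$ is zero on the empty set, positive elsewhere, monotone, and subadditive, that is, $K(Z\cup Z')\leq K(Z)+K(Z')$. The \emph{standard} cost functions are those of the JRP, where $K(Z)=K_0+\sum_{i\in Z}K_i$ for $Z\neq\emptyset$, with $K_0,\ldots,K_s\geq0$. Let
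\[
a=\min_{i\in\R}K(\{i\}),\qquad b=K(\R),\qquad \rho=b/a .
\]

A \emph{solution} $(S,\Q)$ consists of a schedule $S$ and a list $\Q$ of replenishments for which $S$ is feasible. If job $j$ completes at $C_j$, its flow time is $F_j=C_j-r_j$. The cost of the solution is $\sum F_j+c_\Q$, where $c_\Q$ is the total cost of the replenishments. The offline optimum is denoted by $\OPT$.

An online algorithm knows $K$, and it learns $p_j$ and $R(j)$ at time $r_j$. It is \emph{$c$-competitive} if its cost $\ALG$ is at most $c\cdot\OPT$ on every input. For a randomized algorithm we take the expected cost on an input fixed in advance. The \emph{spread} of an input is the ratio of its largest and smallest processing time.

\paragraph{Example}
Let $s=2$, $K_0=0$, $K_1=1$ and $K_2=\rho-1$, where $\rho$ is large. Suppose that a unit-time job requiring resource 2 arrives at every integer time. Replenishing after every $g$ jobs costs about $g+\rho/g$ per time unit, so the best choice is $g\approx\sqrt\rho$. However, the machine then runs $g-1$ jobs behind. If the input continues with jobs requiring resource 1, again one per time unit, this backlog never shrinks. It costs about $g$ per time unit, while a solution without backlog pays 2. The two risks, $\sqrt\rho/g$ and $g$, are balanced at $g=\rho^{1/4}$.

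\medskip
With unequal processing times, the first risk can be repeated on many time scales, all of which the offline solution serves by one replenishment. Our main result says that these effects determine the competitive ratio.

\begin{theorem}\label{thm:main}
For every cost function and every $1\leq P\leq\infty$, the best competitive ratio for $1|jrp,r_j,pmtn|\sum F_j+c_\Q$ on inputs known to have spread at most $P$ is
\[
\Theta\left(\min\left\{\rho^{1/3},\ (\rho\log 2P)^{1/4}\right\}\right),
\]
both for deterministic and for randomized algorithms. For $P=1$ the same holds without preemption.
\end{theorem}

For standard costs, the optimization steps of our algorithms take polynomial time, and the lower bound holds even if each job requires only one resource. Table~\ref{tab:results} lists some special cases.

\begin{table}[h]
\caption{Earlier and new bounds on the best competitive ratio for $1|jrp,r_j|\sum F_j+c_\Q$.}
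\label{tab:results}
\begin{center}
\begin{tabular}{ccc}
\hline
Restriction & Ratio & Source\\
\hline
$s=1$, $p_j=1$ & in $[3/2,2]$ (deterministic) & \citet{GKTB}\\
\hline
$pmtn$, $s=1$ & $O(1)$ & Theorem~\ref{thm:general}\\
$pmtn$ & $\Theta(\rho^{1/3})$ & Theorems~\ref{thm:general}, \ref{thm:lb}\\
$pmtn$, $K_0=K_1=\dots=K_s$ & $\Theta(s^{1/3})$ & Theorems~\ref{thm:general}, \ref{thm:lb}\\
$pmtn$, spread at most $P$ & $\Theta(\min\{\rho^{1/3},(\rho\log 2P)^{1/4}\})$ & Theorems~\ref{thm:general}--\ref{thm:lb}\\
$p_j=1$, $a\geq1$ & $\Theta(\rho^{1/4})$ & Theorems~\ref{thm:spread}, \ref{thm:lb}\\
\hline
\end{tabular}
\end{center}
\end{table}

\section{Properties of schedules with delayed jobs}\label{sec:delay}

Our algorithms hand each job $j$ to the machine at an \emph{admission time} $e_j\geq r_j$, by which it is ready. The job is \emph{waiting} during $[r_j,e_j)$. In this section we ignore the resources, and bound the total flow time in terms of the vector $e=(e_j)$.

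Let $\SRPT(e)$ be the schedule that always processes an admitted unfinished job of least remaining processing time. Let $F(e)=\sum_j(C_j-r_j)$ be its total flow time, measured from the release dates. By the theorem of \citet{Schrage}, at every moment $\SRPT(e)$ has completed at least as many jobs as any schedule that processes no job $j$ before $e_j$. Writing $r=(r_j)$, we get the following.

\begin{observation}\label{obs:mono}
If $e\leq e'$ coordinatewise, then $F(e)\leq F(e')$. Moreover, $p(\J)\leq F(r)\leq\OPT$.
\end{observation}

Consider a machine that receives only the jobs of a set $A$, job $j$ at time $e_j$, and is never idle while it has work. The work done by this machine up to time $t$ is
\begin{equation}\label{eq:X}
X_e(A,t)=\min_{u\leq t}\big(p(\{j\in A: e_j<u\})+t-u\big).
\end{equation}
Indeed, each term bounds the work done on $A$ by any schedule respecting $e$. Equality holds at the last time $u\leq t$ at which the machine has finished all the jobs received before $u$. We measure a delay by the amount of work that it sets back.

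\begin{definition}
A vector $e\geq r$ is \emph{$\Lambda$-close} to $r$ if, for all $t$ and all nonempty $A\subseteq\J$,
\[
X_r(A,t)-X_e(A,t)\leq\min\left\{\Lambda,\sqrt{\Lambda\,p_{\max}(A)}\right\}.
\]
\end{definition}

In this definition and in the next lemma, $r$ may be any vector of times.

\begin{lemma}\label{lem:close}
Let $e\geq r$.
\begin{enumerate}
\item[i)] If $\delta\geq0$ and $p(\{j\in A: r_j<u-\delta,\ e_j\geq u\})\leq v$ for all $u$, then $X_r(A,t)-X_e(A,t)\leq\delta+v$ for all $t$.
\item[ii)] If $\theta>0$ and $\sum_{j:\,r_j<u\leq e_j}(u-r_j)\leq\theta$ for all $u$, then $e$ is $4\theta$-close to $r$.
\item[iii)] If $e$ is $\Lambda$-close to $r$ and $e'$ is $\Lambda'$-close to $e$, then $e'$ is $(\sqrt\Lambda+\sqrt{\Lambda'})^2$-close to $r$.
\end{enumerate}
\end{lemma}

\begin{proof}
For i), let $u$ attain the minimum in (\ref{eq:X}). Then
\[
X_r(A,t)\leq p(\{j\in A:r_j<u-\delta\})+t-u+\delta\leq X_e(A,t)+v+\delta .
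\]
In ii), at most $\theta/\delta$ jobs satisfy $r_j<u-\delta$ and $e_j\geq u$, and none does if $\delta=\theta$. Apply i) once with $\delta=v=\sqrt{\theta p_{\max}(A)}$, and once with $\delta=\theta$, $v=0$. For iii), add the two defining inequalities.
\end{proof}

For the rest of the section, fix a vector $e$ that is $\Lambda$-close to the release dates and takes at most $N$ distinct values. Let $n_0(t)$ be the number of released unfinished jobs at time $t$ in $\SRPT(r)$, and let $n_w(t)$ be the number of waiting jobs. All the schedules below end by $T=\max_j e_j+p(\J)$. Put
\[
H=F(r)+\sum_j(e_j-r_j)=\int_0^T(n_0+n_w)\,dt .
\]
The admission times cut $[0,T)$ into at most $2N$ half-open \emph{segments}. For a segment $G$, let $\mu_G=\int_G(n_0+n_w)\,dt$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:Y}
Y:=\sum_G\sqrt{\mu_G}\leq\sqrt{2NH}.
\end{equation}

For $x>0$, let $\J_x=\{j:p_j\leq x\}$, and define
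\begin{align*}
W_x(t)&=p(\{j\in\J_x:r_j\leq t\})-X_r(\J_x,t),\\
V_x(t)&=p(\{j\in\J_x:e_j\leq t\})-X_e(\J_x,t),\\
U_x(t)&=p(\{j\in\J_x:r_j\leq t<e_j\}).
\end{align*}
Thus $W_x$ and $V_x$ are the backlogs of two machines that serve $\J_x$ only, one fed at the release dates and the other at the admission times, and $U_x$ is the waiting work. By time $t$, $\SRPT(r)$ does at most $X_r(\J_x,t)$ work on $\J_x$. So $W_x(t)$ is at most the total processing time of those jobs of $\J_x$ that are counted in $n_0(t)$. Since $p_j\int_{p_j}^\infty dx/x^2=1$, we obtain
\begin{equation}\label{eq:count}
W_x+U_x\leq x\,(n_0+n_w),\qquad \int_0^\infty (W_x+U_x)\,\frac{dx}{x^2}\leq n_0+n_w .
\end{equation}

\begin{lemma}\label{lem:busy}
Let $z_G(x)$ be the measure of $\{t\in G:W_x(t)>0\}$. Then
\[
z_G(x)^2\leq4\int_G(W_x+U_x)\,dt\leq4x\mu_G .
\]
\end{lemma}

\begin{proof}
Let $G=[\tau,\tau+\ell)$. The machine fed at the release dates does $z_G(x)=z'+z''$ work in $G$, where $z'$ is done on jobs released by $\tau$, and $z''$ on jobs released later. For $t\in G$ we have $W_x(t)\geq z'-(t-\tau)$. Of the work counted in $z''$, at least $z''-(\tau+\ell-t)$ is done by time $t$. It belongs to jobs released in $(\tau,t]$, which are all still waiting at $t$. Hence $U_x(t)\geq z''-(\tau+\ell-t)$. Integrating the positive parts of these two bounds gives
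\[
\int_G(W_x+U_x)\,dt\geq\frac{(z')^2+(z'')^2}{2}\geq\frac{z_G(x)^2}{4}.
\]
The second inequality follows from (\ref{eq:count}).
\end{proof}

The next lemma is the central step. Closeness gives $V_x\leq W_x+\sqrt{\Lambda x}$, but this bound is not integrable against $dx/x^2$ near zero. We show that it is needed only when $\J_x$ keeps the machine busy for half of a segment, which cannot happen for small $x$.

\begin{lemma}\label{lem:volume}
$\displaystyle\int_0^\infty\!\!\int_0^T V_x(t)\,dt\,\frac{dx}{x^2}\leq12H+8\sqrt\Lambda\,Y$.
\end{lemma}

\begin{proof}
Fix $x$, and let $\Delta(t)=X_r(\J_x,t)-X_e(\J_x,t)=V_x(t)+U_x(t)-W_x(t)$. This function is continuous and piecewise linear, and $\Delta(0)=\Delta(T)=0$. Its derivative is $\mathbf 1[V_x=0]-\mathbf 1[W_x=0]$ almost everywhere. From $\int_0^T\Delta\Delta'\,dt=0$ we get
\begin{equation}\label{eq:idle}
\int_{\{W_x=0\}}V_x\,dt\leq\int_{\{W_x=0\}}\Delta\,dt=\int_{\{V_x=0\}}\Delta\,dt\leq\int_0^TU_x\,dt .
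\end{equation}

Consider a segment $G=[\tau,\tau+\ell)$, and let $v=V_x(\tau)$ and $y=\min\{v,\ell\}$. No job is admitted in the interior of $G$, so $V_x(t)=\max\{v-(t-\tau),0\}$ on $G$. There are three cases.
\begin{enumerate}
\item If $z_G(x)\leq y/2$, then $W_x=0$ on at least half of $[\tau,\tau+y)$. The function $V_x$ is linear and nonnegative on this interval, and zero on the rest of $G$. Hence $\int_GV_x\,dt\leq4\int_{G\cap\{W_x=0\}}V_x\,dt$.
\item If $z_G(x)>y/2$ and $y=v$, then Lemma~\ref{lem:busy} gives
\[
\int_GV_x\,dt=y^2/2\leq2z_G(x)^2\leq8\int_G(W_x+U_x)\,dt .
\]
\item If $z_G(x)>y/2$ and $y=\ell$, then $\ell^2\leq16x\mu_G$ by Lemma~\ref{lem:busy}. Since $\Delta\leq\sqrt{\Lambda x}$, we have $\int_GV_x\,dt\leq\int_GW_x\,dt+\ell\sqrt{\Lambda x}$.
\end{enumerate}
We sum these bounds over the segments and integrate against $dx/x^2$. For each segment $G$, the terms $\ell\sqrt{\Lambda x}$ of the third case contribute at most
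\[
\int_{\ell^2/(16\mu_G)}^\infty \ell\sqrt{\Lambda x}\,\frac{dx}{x^2}=8\sqrt{\Lambda\mu_G}.
\]
(If $\mu_G=0$, the third case does not occur.) For fixed $x$, all the other terms add up to at most $12\int_0^T(W_x+U_x)\,dt$ by (\ref{eq:idle}). By (\ref{eq:count}), they contribute at most $12H$.
\end{proof}

It remains to pass from backlogs to numbers of jobs. Call a job \emph{active} if it is admitted and unfinished in $\SRPT(e)$. Let $\widetilde V_x(t)$ be the total remaining processing time of those active jobs whose remaining processing time at $t$ is at most $x$.

\begin{lemma}\label{lem:srpt}
For all $t$ and $x$,
\begin{enumerate}
\item[i)] at most $n_0(t)$ active jobs have remaining processing time greater than $\Lambda$ at time $t$;
\item[ii)] $\widetilde V_x(t)\leq V_x(t)+x$.
\end{enumerate}
\end{lemma}

\begin{proof}
For i), delete the jobs admitted after $t$. This does not change $\SRPT(e)$ up to $t$. Let $A$ consist of those remaining jobs that the original schedule $\SRPT(r)$ completes by $t$. At most $n_0(t)$ remaining jobs are outside $A$. We have $X_r(A,t)=p(A)$, and so $X_e(A,t)\geq p(A)-\Lambda$. Hence some schedule respecting $e$ completes $A$ by $t+\Lambda$. By Schrage's theorem, SRPT leaves at most $n_0(t)$ of the remaining jobs unfinished at $t+\Lambda$. These include every job whose remaining processing time at $t$ exceeds $\Lambda$.

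For ii), suppose that $\widetilde V_x(t)>0$. Let $u$ be the left endpoint of the maximal interval containing $t$ on which $\widetilde V_x>0$. Just before $u$, every active job has remaining processing time greater than $x$. Only the running one can reach $x$ at $u$. During $[u,t]$ the machine is busy, and it processes only jobs counted in $\widetilde V_x$. Therefore
\[
\widetilde V_x(t)\leq x+p(\{j\in\J_x:u\leq e_j\leq t\})-(t-u)\leq x+V_x(t),
\]
where the last step uses (\ref{eq:X}).
\end{proof}

\begin{theorem}\label{thm:stab}
Let $e$ be $\Lambda$-close to the release dates, let it take at most $N$ distinct values, and let $H=F(r)+\sum_j(e_j-r_j)$. Then
\[
F(e)\leq27H+40\sqrt{\Lambda NH}.
\]
\end{theorem}

\begin{proof}
An active job with remaining processing time $y\leq\Lambda$ contributes $y\int_y^{2\Lambda}dx/x^2\geq1/2$ to $\int_0^{2\Lambda}\widetilde V_x(t)\,dx/x^2$. So by Lemma~\ref{lem:srpt}, the number of active jobs at time $t$ is at most
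\begin{equation}\label{eq:active}
n_0(t)+2\int_0^{2\Lambda}\left(V_x(t)+x\,\mathbf 1[\widetilde V_x(t)>0]\right)\frac{dx}{x^2}.
\end{equation}
We have $\widetilde V_x>0$ exactly when the running job has remaining processing time at most $x$. The measure of these moments is
\[
\sum_j\min\{p_j,x\}=p(\J_x)+x\,|\J\setminus\J_x| .
\]
By Lemma~\ref{lem:busy}, $p(\J_x)=\sum_Gz_G(x)\leq2\sqrt x\,Y$. Consequently,
\[
\int_0^{2\Lambda}\!\!\int_0^T\mathbf 1[\widetilde V_x>0]\,dt\,\frac{dx}{x}\leq4\sqrt{2\Lambda}\,Y+p(\J)\leq6\sqrt\Lambda\,Y+H .
\]
The total flow time is the integral of the number of jobs that are waiting or active. Thus (\ref{eq:active}) and Lemma~\ref{lem:volume} give
\[
F(e)\leq H+2\left(12H+8\sqrt\Lambda\,Y+6\sqrt\Lambda\,Y+H\right)=27H+28\sqrt\Lambda\,Y,
\]
and (\ref{eq:Y}) completes the proof.
\end{proof}

\section{Online algorithm for the general input}\label{sec:general}

To apply Theorem~\ref{thm:stab}, we want total waiting time $O(\OPT)$ and only $O(\OPT/a)$ admission times. We achieve both by spending more on each replenishment.

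A set $Z\subseteq\R$ \emph{covers} job $j$ if $R(j)\subseteq Z$. Let $\unc(B,Z)$ be the number of jobs of a set $B$ that $Z$ does not cover. Algorithm~\ref{alg:general} has a parameter $h\in\{3,4\}$, and it uses the thresholds
\[
\theta_k=a\rho^{k/h},\qquad k=0,\ldots,h .
\]
For each $k<h$, it partitions the time axis into half-open intervals $[t',t)$, called \emph{$k$-phases}. The jobs of a phase are those released in it. The \emph{counter} of an open phase is the total time that its jobs have spent waiting so far.

\begin{algorithm}[h]
\caption{Online algorithm for the general input}\label{alg:general}
Initialization: open a $k$-phase at time 0 for $k=0,\ldots,h-1$. The machine runs SRPT on the admitted jobs throughout.
\begin{enumerate}
\item\label{st:wait} Wait until the first time $t$ at which the counter of the open $k$-phase reaches $\theta_k$ for some $k$. Take the largest such $k$, and call $t$ an \emph{event of level $k$}.
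\item Let $B$ be the set of waiting jobs released in the open $k$-phase before $t$.
\item\label{st:choose} Choose $Z\subseteq\R$ with $K(Z)\leq2\theta_{k+1}$ such that $\unc(B,Z)\leq2\,\unc(B,Z')$ for every $Z'$ with $K(Z')\leq\theta_{k+1}$. Replenish $Z$, and admit the jobs of $B$ covered by $Z$.
\item For each $k'\leq k$, close the $k'$-phase and open a new one at $t$. Return to step~\ref{st:wait}.
\end{enumerate}
\end{algorithm}

The set in step~\ref{st:choose} exists, since a best $Z'$ will do. For standard costs it can be found in polynomial time. Minimize $\sum_{j\in B}z_j$ subject to
\[
z_j+y_i\geq1\quad(j\in B,\ i\in R(j)),\qquad \sum_{i\in\R}K_iy_i\leq\theta_{k+1}-K_0,\qquad y,z\geq0,
\]
and take $Z=\{i:y_i\geq1/2\}$. Then $K(Z)\leq2\theta_{k+1}$, and each uncovered job has $z_j>1/2$. Each $Z'$ with $K(Z')\leq\theta_{k+1}$ gives a feasible point of value $\unc(B,Z')$, so $Z$ has the required property.

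Let $w(\Phi)$ be the final value of the counter of a $k$-phase $\Phi$. We have $w(\Phi)\leq\theta_k$, and we call $\Phi$ \emph{full} if equality holds. An event of level $k$ closes a full $k$-phase, which contains at least one job. Hence there are finitely many events, and the last $k$-phase is unbounded.

\begin{observation}\label{obs:top}
Every $(h-1)$-phase is full or unbounded, and all of its jobs are admitted by its end.
\end{observation}

\begin{proof}
Only an event of level $h-1$ closes such a phase. As $\theta_h=b$, the set $Z'=\R$ is then allowed in step~\ref{st:choose}, so all of $B$ is admitted. In the unbounded phase no job waits forever, since the counter stays below $\theta_{h-1}$.
\end{proof}

Fix an optimal solution. For an interval $\Phi$, let $\OPT_\Phi$ be the cost of its replenishments in $\Phi$, plus the integral over $\Phi$ of its number of released unfinished jobs. These values add up to $\OPT$ over any partition of the time axis.

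\begin{lemma}\label{lem:phase}
If a $k$-phase $\Phi$ is full or unbounded, then $w(\Phi)\leq\kappa_k\OPT_\Phi$, where $(\kappa_0,\kappa_1,\kappa_2,\kappa_3)=(1,4,10,22)$.
\end{lemma}

\begin{proof}
We use induction on $k$. We may assume that the replenishments of the optimal solution in $\Phi$ cost less than $\theta_k$, as otherwise $w(\Phi)\leq\theta_k\leq\OPT_\Phi$. Let $Z^*$ be their union. By subadditivity, $K(Z^*)<\theta_k$. A job of $\Phi$ that is not covered by $Z^*$ stays unfinished in the optimal solution until the end of $\Phi$. If $k=0$, then $Z^*=\emptyset$, and the claim follows.

Let $k\geq1$. Then $\Phi$ is the union of consecutive $(k-1)$-phases $\Phi_1,\ldots,\Phi_g$. For $i<g$, the phase $\Phi_i$ is closed by an event of level $k-1$, so it is full. Let $B_i$ be the set $B$ of this event. Since $K(Z^*)\leq\theta_k$, at most $2\,\unc(B_i,Z^*)$ jobs of $\Phi_i$ wait beyond the end of $\Phi_i$. The optimal solution keeps at least $\unc(B_i,Z^*)$ jobs of $\Phi_i$ unfinished from then until the end of $\Phi$. The sets $B_i$ are disjoint, so
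\[
w(\Phi)\leq2\,\OPT_\Phi+\sum_{i=1}^gw(\Phi_i).
\]
If $\Phi_g$ is full or unbounded, the last sum is at most $\kappa_{k-1}\OPT_\Phi$ by induction. Otherwise $\Phi$ is bounded, and hence full. Then $g\geq2$, because $g=1$ would give $w(\Phi_g)=\theta_k\geq\theta_{k-1}$. Now $w(\Phi_g)\leq w(\Phi_1)$, and the sum is at most $2\kappa_{k-1}\OPT_\Phi$. The lemma follows from $\kappa_k=2+2\kappa_{k-1}$.
\end{proof}

\begin{proposition}\label{prop:base}
For $h\in\{3,4\}$, Algorithm~\ref{alg:general} and its admission times $e$ have the following properties.
\begin{enumerate}
\item[i)] There are at most $37\,\OPT/a$ events.
\item[ii)] The replenishment cost is at most $74\rho^{1/h}\OPT$.
\item[iii)] $\sum_j(e_j-r_j)\leq22\,\OPT$.
\item[iv)] The vector $e$ is $4\theta_{h-1}$-close to the release dates.
\end{enumerate}
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:phase}, there are at most $\kappa_k\OPT/\theta_k$ events of level $k$. Each of them costs at most $2\rho^{1/h}\theta_k$. As $\theta_k\geq a$ and $\sum_k\kappa_k\leq37$, we get i) and ii). By Observation~\ref{obs:top}, the total waiting time is the sum of $w(\Phi)$ over the $(h-1)$-phases, so Lemma~\ref{lem:phase} gives iii). The same observation shows that, for any $u$, all the jobs with $r_j<u\leq e_j$ belong to one $(h-1)$-phase. Hence the sum of $u-r_j$ over these jobs is at most $\theta_{h-1}$, and iv) follows from Lemma~\ref{lem:close}~ii).
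\end{proof}

\begin{theorem}\label{thm:general}
For every cost function, Algorithm~\ref{alg:general} with $h=3$ is $O(\rho^{1/3})$-competitive for $1|jrp,r_j,pmtn|\sum F_j+c_\Q$.
\end{theorem}

\begin{proof}
By Observation~\ref{obs:mono} and Proposition~\ref{prop:base}, Theorem~\ref{thm:stab} applies with $H\leq23\,\OPT$, $N\leq37\,\OPT/a$ and $\Lambda=4a\rho^{2/3}$. Therefore
\[
\ALG\leq\left(74\rho^{1/3}+27\cdot23+40\sqrt{4\cdot37\cdot23}\,\rho^{1/3}\right)\OPT .\qedhere
\]
\end{proof}

For one resource all the thresholds coincide. The algorithm then replenishes whenever the waiting jobs have accumulated a total delay of $a$, which is the rule of \citet{Dooly}. So this rule, followed by SRPT, has a constant competitive ratio for arbitrary processing times.

\section{Online algorithm for inputs of bounded spread}\label{sec:spread}

Suppose that the spread is known to be at most $P<\infty$, and let $L=1+\lceil\log_4P\rceil$. If $L^3>\rho$, then $\rho^{1/3}<(\rho L)^{1/4}$, and Algorithm~\ref{alg:general} already gives the bound of Theorem~\ref{thm:main}. So we assume that $L^3\leq\rho$, and put
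\[
\sigma=(\rho L)^{1/4}\geq L,\qquad\Lambda=a\sigma^2,\qquad\delta_k=2^{-k}\Lambda\quad(k\geq0).
\]
A job has \emph{class} 0 if $p_j>\Lambda/4$, and class $k\geq1$ if $4^{-k-1}\Lambda<p_j\leq4^{-k}\Lambda$. At most $L$ classes are nonempty. Algorithm~\ref{alg:spread} makes additional replenishments, so that at any time fewer than $2^k$ waiting jobs of class $k$ are older than $\delta_k$.

\begin{algorithm}[h]
\caption{Online algorithm for inputs of spread at most $P$}\label{alg:spread}
Run the following two procedures independently of each other, and make the replenishments of both. Admit a job as soon as one of them admits it, and run SRPT on the admitted jobs.

\smallskip
{\it Procedure A\/} is Algorithm~\ref{alg:general} with $h=4$.

\smallskip
{\it Procedure B\/} keeps a set $E_k$, initially empty, for each class $k$. At each multiple $t$ of $\delta_k$ for which the set $B$ of class $k$ jobs released in $[t-\delta_k,t)$ is nonempty, it does the following.
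\begin{enumerate}
\item\label{st:prize} Choose $Z\subseteq\R$ minimizing $K(Z)+2^{-k}b\cdot\unc(B,Z)$. Replenish $Z$, admit the jobs of $B$ covered by $Z$, and add the others to $E_k$.
\item\label{st:flush} If $|E_k|\geq2^k$, then replenish $\R$, admit the jobs of $E_k$, and empty $E_k$.
\end{enumerate}
\end{algorithm}

For standard costs, step~\ref{st:prize} takes polynomial time. With $K_0$ treated as a constant, it is a selection problem, which is solved by a minimum cut computation \citep{Rhys}. The result is then compared with $Z=\emptyset$.

\begin{proposition}\label{prop:costB}
The replenishments of Procedure B cost at most $3\sigma\,\OPT$.
\end{proposition}

\begin{proof}
Each replenishment in step~\ref{st:flush} costs $b$ and removes at least $2^k$ jobs from $E_k$. Each of these jobs contributed $2^{-k}b$ to a minimum in step~\ref{st:prize}. Hence the total cost is at most the sum of these minima.

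Let $M=\lceil\sigma/L\rceil$, and fix an optimal solution, with replenishment cost $c^*$ and flow times $F_j^*$. In the step for class $k$ at time $t$, consider the union $Z^*$ of its replenishments in $[t-\delta_k,t+M\delta_k)$. Each replenishment is used for at most $M+1$ steps of each class. So the values $K(Z^*)$ add up to at most $L(M+1)c^*\leq(\sigma+2L)c^*\leq3\sigma c^*$. If $Z^*$ does not cover a job $j\in B$, then $F_j^*\geq M\delta_k$, and hence
\[
2^{-k}b=\frac{b\,\delta_k}{\Lambda}\leq\frac{\rho}{M\sigma^2}F_j^*\leq\frac{\rho L}{\sigma^3}F_j^*=\sigma F_j^* .
\]
Each job belongs to only one set $B$. Thus the sum of the minima is at most $3\sigma c^*+\sigma\sum_jF_j^*$.
\end{proof}

\begin{proposition}\label{prop:closeB}
The admission times $e$ of Algorithm~\ref{alg:spread} are $36\Lambda$-close to the release dates.
\end{proposition}

\begin{proof}
Let $A$ be a set of jobs whose longest job has class $k$, and fix a time $u$. Consider a job $j\in A$ with $r_j<u-\delta_k$ and $e_j\geq u$, and let $i\geq k$ be its class. Procedure B handled $j$ no later than $r_j+\delta_i<u$. So $j$ belongs to $E_i$ after the last step for class $i$ before $u$. There are at most $2^i-1$ such jobs. For $i=0$ there is none, and for $i\geq1$ their total processing time is at most $2^i4^{-i}\Lambda=\delta_i$. As $\sum_{i\geq k}\delta_i=2\delta_k$, Lemma~\ref{lem:close}~i) gives $X_r(A,t)-X_e(A,t)\leq3\delta_k$. Finally, $\delta_k\leq\Lambda$, and $p_{\max}(A)>4^{-k-1}\Lambda$ implies $\delta_k\leq2\sqrt{\Lambda p_{\max}(A)}$.
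\end{proof}

\begin{theorem}\label{thm:spread}
If $(1+\lceil\log_4P\rceil)^3\leq\rho$, then Algorithm~\ref{alg:spread} is $O((\rho\log 2P)^{1/4})$-competitive for $1|jrp,r_j,pmtn|\sum F_j+c_\Q$ on inputs of spread at most $P$.
\end{theorem}

\begin{proof}
The replenishment cost is at most $(74\rho^{1/4}+3\sigma)\OPT$ by Propositions~\ref{prop:base} and~\ref{prop:costB}. The vector $e$ may take too many distinct values for a direct use of Theorem~\ref{thm:stab}, so we round it up in the analysis.

Let $e^A\geq e$ be the admission times of Procedure A, and let $D(t)$ be the total waiting time accumulated up to $t$ with respect to $e^A$. Mark the events of Procedure A. For each positive multiple of $a$, also mark the first moment, if any, at which $D$ reaches it. By Proposition~\ref{prop:base}, at most $59\,\OPT/a$ moments are marked. Let $e'_j$ be the first marked moment at or after $e_j$. Then $e\leq e'\leq e^A$.

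We claim that $e'$ is $4a$-close to $e$. Fix $u$, consider the jobs with $e_j<u\leq e'_j$, and let $u_0$ be the least $e_j$ among them. No moment in $[u_0,u)$ is marked, so $D(u)-D(u_0)\leq a$. Each of these jobs waits with respect to $e^A$ throughout $[e_j,u)$. Hence the sum of $u-e_j$ over them is at most $a$, and the claim follows from Lemma~\ref{lem:close}~ii).

By Proposition~\ref{prop:closeB}, Lemma~\ref{lem:close}~iii) and $a\leq\Lambda$, the vector $e'$ is $64\Lambda$-close to the release dates. Since $e'\leq e^A$, its value of $H$ is at most $23\,\OPT$. Observation~\ref{obs:mono} and Theorem~\ref{thm:stab} give
\[
F(e)\leq F(e')\leq\left(27\cdot23+40\sqrt{64\cdot59\cdot23}\,\sigma\right)\OPT .
\]
As $L\leq2\log 2P$, the theorem follows.
\end{proof}

For $P=1$ the condition of the theorem always holds, and SRPT never preempts a job. If $p_j=1$ and the release dates are integers, we can also round all the replenishment and starting times up to integers. This keeps the solution feasible and online, and adds at most $|\J|\leq\OPT$ to its cost.

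\section{Lower bounds for the best competitive ratio}\label{sec:lb}

One construction gives the lower bound for all cost functions and all values of $P$. It remains valid if the algorithm is told, on the arrival of the last job, that the input has ended, as in \citet{GKT}.

\begin{theorem}\label{thm:lb}
Fix a cost function, $1\leq P\leq\infty$ and $0<q\leq a$. Let
\[
L=\min\left\{1+\lfloor\log_4P\rfloor,\ \lfloor\rho^{1/3}\rfloor\right\},\qquad\sigma=(\rho L)^{1/4}.
\]
No randomized online algorithm for $1|jrp,r_j,pmtn|\sum F_j+c_\Q$ has a competitive ratio below $\sigma/144$ on inputs with processing times in $[q/P,q]$. If the costs are standard and $q\leq a/(16s^2)$, this holds even if each job requires only one resource.
\end{theorem}

\begin{proof}
Since $L^3\leq\rho$, we have $\sigma\geq L\geq1$. Let $M=\lfloor\sigma/L\rfloor$ and $m=\lceil\sigma\sqrt{a/q}\,\rceil$. Then
\[
\sigma/2\leq LM\leq\sigma,\qquad\sigma^2a\leq m^2q\leq4\sigma^2a .
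\]
The input starts with consecutive \emph{stages} $i=0,\ldots,L-1$, each made of $M$ consecutive \emph{blocks}. A block of stage $i$ is a half-open interval of length $\ell_i=2^{-i}mq$. It contains $m_i=2^im$ jobs of processing time $q_i=4^{-i}q$, released $q_i$ apart from its left endpoint on. For the first claim, each of these jobs requires all the resources.

Call a block of stage $i$ \emph{skipped} if at least $m_i/4$ of its jobs are not ready at any time in the block. We use the following property:
\begin{equation}\label{eq:skip}
\text{if the replenishments made in a block cost less than $b/2$, then it is skipped.}
\end{equation}
It holds by subadditivity if the jobs require all the resources.

For the second claim, note that $m\geq4s$, and let $K_\Sigma=\sum_{l\in\R}K_l$. In each block of stage $i$, give every job one resource, so that at least $\lfloor m_iK_l/K_\Sigma\rfloor$ jobs require resource $l$. If $K_\Sigma=0$, assign the resources arbitrarily. Suppose that the replenishments in the block cost less than $b/2$, and let $Z$ be their union. If $Z=\emptyset$, the block is skipped. Otherwise $K_0+\sum_{l\in Z}K_l<(K_0+K_\Sigma)/2$, and so $\sum_{l\in Z}K_l<K_\Sigma/2$. Then at least $m_i/2-s\geq m_i/4$ jobs require a resource outside $Z$. Thus (\ref{eq:skip}) holds here as well.

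For $1\leq k\leq LM$ and $n\geq1$, let $I(k,n)$ consist of the first $k$ blocks and a \emph{tail} of $n$ jobs. If block $k$ is in stage $i$, the tail jobs have processing time $q_i$ and are released $q_i$ apart, starting at the end of block $k$. They require only a resource of cost $a$. Before the end of block $k$, the algorithm cannot distinguish the inputs $I(k',n)$ with $k'\geq k$. Hence the probability that block $k$ is skipped is the same on all of them. We distinguish two cases.

\begin{enumerate}
\item Every block is skipped with probability at most $1/2$. By (\ref{eq:skip}), the expected cost on $I(LM,1)$ is at least $LMb/4\geq\sigma b/8$.

Offline, replenish $\R$ once, at the end $T$ of the last block. Process the tail job, and then the stages in reverse order. The stages $i,\ldots,L-1$ have total length, and also total processing time, $2M\ell_i-M\ell_{L-1}$, and $q_{L-1}\leq M\ell_{L-1}$. So each job of stage $i$ is released after $T-2M\ell_i$ and is completed by $T+2M\ell_i$. As $m_i\ell_i=m^2q$,
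\[
\OPT\leq b+q+4LM^2m^2q\leq2b+16\sigma^4a/L=18b .
\]
The ratio is at least $\sigma/144$.

\item Some block $k$, in stage $i$, is skipped with probability greater than $1/2$. Let $t_0$ be its end, and consider $I(k,n)$. If the block is skipped, at least $m_iq_i/4$ of its work is unprocessed at $t_0$. During $[t_0,t_0+nq_i)$ the tail releases work at least as fast as the machine can process it. All these jobs have processing time $q_i$, so at least $m_i/4$ of them are released and unfinished throughout this interval. Since $m_i^2q_i=m^2q\geq\sigma^2a$, the expected cost is at least
\[
nq_im_i/8\geq n\sigma\sqrt{aq_i}/8 .
\]
Offline, replenish for each block job and start it at its release date. This finishes the blocks by $t_0$, at a cost independent of $n$. Let $g=\lceil\sqrt{a/q_i}\,\rceil\leq2\sqrt{a/q_i}$, and let $n$ be a multiple of $g$. Replenish at the release date of every $g^{th}$ tail job, and process the tail in release date order. Each tail job has flow time $gq_i$, so the tail costs
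\[
n(gq_i+a/g)\leq3n\sqrt{aq_i}.
\]
The resulting lower bound on the ratio tends to $\sigma/24$ as $n\to\infty$.\qedhere
\end{enumerate}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The upper bound follows from Theorems~\ref{thm:general} and~\ref{thm:spread}. In Theorem~\ref{thm:lb} we have $L\geq\frac13\min\{\log 2P,\rho^{1/3}\}$, which gives the lower bound. The offline solutions in its proof are non-preemptive, and so is the schedule of Algorithm~\ref{alg:spread} for $P=1$.
\end{proof}

If $a\geq1$, the choice $P=q=1$ gives unit-time jobs with integer release dates. Together with the remark after Theorem~\ref{thm:spread}, this shows that the ratio is $\Theta(\rho^{1/4})$ also for the non-preemptive problem $1|jrp,p_j=1,r_j|\sum F_j+c_\Q$ with integer times.

\section{Conclusions}\label{sec:concl}

We have determined the competitive ratio of $1|jrp,r_j,pmtn|\sum F_j+c_\Q$ up to an absolute constant factor, for every positive, monotone and subadditive cost function and every known bound on the spread. Randomization gains at most a constant factor, and the number of resources and the structure of their costs matter only through $\rho$.

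Some questions remain. The exact constant is unknown even for one resource. Algorithm~\ref{alg:spread} uses $P$, and we have not decided whether its guarantee is possible without this knowledge. It would also be interesting to extend Theorem~\ref{thm:stab} to weighted flow time, and to the norms that lie between the total and the maximum flow time.

\end{document}
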